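\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newcommand{\ex}{\mathbf{E}}
\newcommand{\dorb}{D_{\mathrm{orb}}}
\newcommand{\dtwin}{D_{\mathrm{twin}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}

\title{Leader Election Requires Broadcast Time in Population Protocols on Vertex-Transitive Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\normalsize
We determine the time complexity of leader election in the population protocol model on every connected vertex-transitive graph $G$. It is $\Theta(B(G))$ expected steps, where $B(G)$ is the broadcast time. The lower bound holds for convergence as well as stabilization, and it allows infinitely many states, private coins, and full knowledge of $G$. On large vertex-transitive graphs, $\Omega(B(G))$ steps are needed even to converge with any fixed probability above $1/e$. The constant $1/e$ is optimal. For arbitrary connected graphs, we prove a lower bound in terms of local symmetries. It is tight up to a constant factor on every graph if the agents are told their automorphism orbits and may use private coins and infinitely many states.
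\end{abstract}

\section{Introduction}

In a \emph{population protocol} \cite{original}, $n$ anonymous agents occupy the vertices of a connected graph $G$. At each step, a uniformly random pair of adjacent agents interacts, and both update their states. The goal of \emph{leader election} is that eventually one agent, and no other, outputs ``leader''. The other agents need not learn who the leader is, or even that the election is over.

The usual way to elect a leader is to let candidates broadcast random values. This costs about the \emph{broadcast time} $B(G)$, the expected number of steps that an epidemic from the worst source needs to reach everyone. However, nothing in the problem asks for a broadcast, and sometimes none is needed. On a star, the first interaction can settle the election \cite{ARV}. This paper asks when electing a leader is as slow as broadcasting.

\subsection{Related Work}

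Tables \ref{tbl:upper} and \ref{tbl:lower} list the closest results. We count time in steps; parallel time is smaller by a factor of $n$.

On the complete graph, a constant number of states forces $\Omega(n^2)$ expected steps \cite{DS18}, and polylogarithmic parallel time needs $\Omega(\log\log n)$ states \cite{AAE+17}. Sudo and Masuzawa \cite{SM} introduced the \emph{influencers} of an agent and proved that $\Omega(n\log n)$ steps are needed with any number of states. Berenbrink, Giakkoupis, and Kling \cite{BGK} attained this time with $O(\log\log n)$ states.

Alistarh, Rybicki, and Voitovych \cite{ARV} showed that $O(B(G)+n\log n)$ expected steps suffice on every graph. They extended the bound of \cite{SM} to sufficiently dense graphs. They also constructed families, called \emph{renitent}, on which $\Omega(B(G))$ steps are necessary. Rybicki, Solnerzik, and Vacus \cite{RSV} obtained tight worst-case bounds for bounded-degree trees. In message-passing networks, the role of symmetry goes back to Angluin \cite{Ang80}, and Kutten et al.~\cite{KPP} proved a worst-case diameter lower bound for randomized election.

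To our knowledge, even an $\Omega(n\log n)$ bound has not been proved for the hypercube or for sparse Cayley expanders. Let us see why the known arguments stop short. The proof in \cite{SM} replays the creation of a leader on agents that have never interacted. In a sparse graph, these agents may be scattered and unable to interact with each other. The proof for renitent graphs uses a constant number of look-alike regions, two of which are far apart. In an expander, any two large regions are close.

One might instead argue that a typical agent has few influencers before the broadcast time. But the leader is not a typical agent. A protocol may choose it because an event of probability $1/n$ happened in the schedule around it, and this event may give it influencers unusually far away. A tight bound must show that such luck is worth only a constant factor in time.

\begin{table}[t]
\centering
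\caption{Protocols (expected stabilization time in steps; $\delta$ is the diameter)}
\label{tbl:upper}
\vspace{0.2cm}
\begin{tabular}{c c c c}
\hline
 & Graphs & States & Time\\
\hline
\cite{BGK} & complete & $O(\log\log n)$ & $O(n\log n)$\\
\cite{ARV} & any & $O(n^4)$ & $O(B(G)+n\log n)$\\
\cite{ARV} & any & $O(\log^2 n)$ & $O(B(G)\log n)$\\
\cite{RSV} & bounded-degree trees & $O(1)$ & $O(\delta n)$\\
This work & any, with orbit labels and private coins & infinite & $O(\dorb)$\\
\hline
\end{tabular}
\end{table}

\begin{table}[t]
\centering
\caption{Lower bounds with unrestricted states (expected stabilization time in steps)}
\label{tbl:lower}
\vspace{0.2cm}
\begin{tabular}{c c c}
\hline
 & Graphs & Time\\
\hline
\cite{SM} & complete & $\Omega(n\log n)$\\
\cite{ARV} & sufficiently dense & $\Omega(n\log n)$\\
\cite{ARV} & renitent families & $\Omega(B(G))$\\
\cite{RSV} & worst-case trees with $\delta=\Omega(\log n)$ & $\Omega(\delta n)$\\
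This work & every vertex-transitive graph & $\Omega(B(G))$\\
This work & every graph & $\Omega(\dtwin)$, hence $\Omega(\dorb)$\\
\hline
\end{tabular}
\end{table}

\subsection{Our Contribution}

We prove that leader election takes $\Omega(B(G))$ expected steps on every connected vertex-transitive graph (Theorem \ref{thm:transitive}). The hidden constant is absolute; in particular, it does not depend on the degree. Thus the $O(B(G)+n\log n)$ protocol of \cite{ARV} is time-optimal on all these graphs. The bound allows infinitely many states, private coins, and protocols designed for the one graph $G$. It also holds for \emph{convergence}, which only asks that there be exactly one leader from some step on.

For large vertex-transitive graphs, the same order of time is needed to converge with probability $1/e+\epsilon$, for any fixed $\epsilon>0$ (Theorem \ref{thm:threshold}). With private coins, probability $1/e$ needs no interaction at all.

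We also give a lower bound for every connected graph (Theorem \ref{thm:general}). It says that election is slow if every agent has a distant twin whose surroundings look the same. In particular, let $\dorb$ be the smallest diameter of an automorphism orbit, where the distance between two agents is the expected time for an epidemic to pass from one to the other. Then $\Omega(\dorb)$ expected steps are needed, even if each agent is told its orbit. With that information, private coins, and infinitely many states, $O(\dorb)$ expected steps suffice (Theorem \ref{thm:orbit}). This determines the complexity on every graph in that stronger model.

The proof has three main steps. First, if a protocol usually has one leader, then the leaders of two \emph{independent} executions usually have a common influencer. We derive this from a theorem of Reimer \cite{Rei}, following the proof of Rudich's conjecture by Kahn, Saks, and Smyth \cite{KSS}. Second, we remove the luck. We show that an ordinary epidemic from a suitable \emph{fixed} agent, run a constant factor longer, meets the leader's influencers almost as often as those of a second leader do (Lemma \ref{lem:hub}). This is the central step, and it holds on every graph. It uses an inequality adapted from Vanneuville's work on percolation \cite{Van}. Third, we show that on every vertex-transitive graph, reaching everyone takes only a constant factor longer than reaching the farthest single agent (Lemma \ref{lem:flood}). Janson \cite{Jan} proved a sharp version of this last statement for the complete graph.

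\section{Preliminaries}

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ agents and $m$ edges. Each agent has an input \emph{label}. In the standard model all labels are equal, and we call $G$ \emph{unlabeled}. Each agent also has an independent \emph{seed}, uniform in $[0,1]$.

A \emph{protocol} has a set of states, possibly infinite, and three measurable functions. The first gives an agent's initial state from its label and seed. The second gives the new states of an ordered pair of interacting agents. The third says which states are \emph{leader} states. All of these may depend on the labeled graph. Seeds can supply the coins for randomized transitions. At each step, the scheduler picks an ordered pair of adjacent agents independently and uniformly.

The \emph{convergence time} is the first step from which every configuration of the execution has exactly one leader, or $\infty$ if there is no such step. A configuration is \emph{safe} if it has exactly one leader and no sequence of interactions changes any output. The \emph{stabilization time} is the first step with a safe configuration. It is at least the convergence time.

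We run the scheduler in continuous time. Each ordered adjacent pair \emph{rings} at the points of a Poisson process of rate $1/(2m)$, and each ring is one step. The gaps between rings have mean $1$ and are independent of the sequence of pairs. Hence expected times equal expected numbers of steps.

To describe epidemics, give the edges independent exponential lengths of mean $m$, and let $T$ be the shortest-path distance. For $S\subseteq V$, put
\[
I_S(r)=\{v: T(S,v)\le r\},
\]
and write $I_x$ for $I_{\{x\}}$. By memorylessness, $I_S(\cdot)$ is the Markov chain in which an agent $z\notin A$ joins the current set $A$ at rate $w(A,z)=|\{u\in A:\{u,z\}\in E\}|/m$. This is the law of the epidemic from $S$ driven by the rings. Define
\[
D(x,A)=\ex[T(x,A)],\qquad B(G)=\max_x\ex\bigl[\max_yT(x,y)\bigr],
\]
with $D(x,\emptyset)=\infty$. On pairs of agents, $D$ is a metric. Unless we say otherwise, epidemics are independent of the protocol's execution and of each other.

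A property of sets is \emph{increasing} if it passes to supersets. For random sets, $X\preceq Y$ means that every increasing property is at least as likely for $Y$ as for $X$. Restarting the epidemic from $x$ after every $r$ time units gives the following.

\begin{observation}
\label{obs:restart}
If $I_x(r)$ lacks an increasing property with probability $p$, then $I_x(kr)$ lacks it with probability at most $p^k$ for every integer $k\ge1$. In particular, if $\Pr(T(x,A)\le r)\ge q>0$, then $D(x,A)\le r/q$.
\end{observation}

Let $x\in A\subseteq V$. We call $y$ a \emph{twin of $x$ on $A$} if some isomorphism from $G[A]$ to an induced subgraph $G[A']$ maps $x$ to $y$ and preserves both labels and degrees in $G$. Define
\[
\dtwin=\min_x\ \max_{(y,A)}\ \min\{D(x,y),\,D(x,V\setminus A)\},
\qquad
\dorb=\min_O\ \max_{x,y\in O}D(x,y).
\]
Here $(y,A)$ ranges over the pairs such that $y$ is a twin of $x$ on $A$, and $O$ ranges over the orbits of the automorphism group of $G$. If labels are constant on orbits, then taking $A=V$ shows $\dtwin\ge\dorb$.

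The graph is \emph{vertex-transitive} if it has only one orbit. In that case $\dorb=\max_{x,y}D(x,y)$, and $M(r)=\ex|I_x(r)|$ does not depend on $x$.

\section{Lower Bound for General Graphs}

Fix a labeled graph, a protocol, and a time $t>0$. In this section and the next, ``leader'' means a leader at time $t$. We aim at the following proposition.

\begin{proposition}
\label{prop:general}
If there is exactly one leader with probability at least $0.99$, then $t\ge c\,\dtwin$, where $c>0$ is an absolute constant.
\end{proposition}

An \emph{environment} $\omega$ with $a$ \emph{layers} consists of the seeds and $a$ independent copies of the ring process on $[0,t]$. The protocol runs on the first layer. The other layers are needed only in Section \ref{sec:transitive}. We sometimes give the agents independent uniform \emph{colors}, which we regard as a part of the seeds that the protocol ignores.

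As in \cite{SM}, the set $F(v)$ of \emph{influencers} of $v$ consists of the agents that reach $v$ along a path of first-layer rings with increasing times. Let $N(S)$ be the set of agents reachable from $S$ along a path of rings, from any layers, whose times are increasing or are decreasing. Empty paths are allowed in both definitions. Write $N^k$ for the $k$-th iterate of $N$. Note that $F(v)\subseteq N(v)$, and that $u\in N(v)$ if and only if $v\in N(u)$.

We first isolate a property of these sets that holds however their center is selected. Let $S\vee W$ be $S\cup W$ if $S\cap W\ne\emptyset$, and $S$ otherwise. A random set $W$ is \emph{$s$-local} if $S\vee W\preceq I_S(s)$ for every fixed $S\subseteq V$.

\begin{lemma}
\label{lem:local}
In an environment with $a$ layers, $N^k(S)\preceq I_S(2kat)$ for every $S$. If a random set $W$ is always contained in $N^k(u)$ for some agent $u$, which may depend on the environment, then $W$ is $4kat$-local.
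\end{lemma}
\begin{proof}
Move a pointer from $0$ to $t$ and back at unit speed, $k$ times. Start with the set $S$. Whenever the pointer passes a ring with one end in the current set, add the other end. One round trip turns a set $A$ into a superset of $N(A)$, so the final set contains $N^k(S)$.

Reveal the rings of an edge $e$ only when one of its ends first enters the set. Let $X_e\le\infty$ be the further time until the pointer passes one of them. In time $y$, the pointer covers a part of $[0,t]$ of length at most $y$. Hence $\Pr(X_e>y)\ge e^{-ay/m}$, conditionally on everything revealed earlier. Taking the edges in the order in which they are revealed, we can therefore construct independent exponential variables $Y_e\le X_e$ of mean $m/a$. Each agent in the final set is joined to $S$ by a path with $\sum X_e\le2kt$. So it lies in $I_S(2kat)$ for the edge lengths $aY_e$.

For the second claim, note that $S\vee W\subseteq N^{2k}(S)$.
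\end{proof}

A local set can link two epidemics. If $W$ is $s$-local and independent of them, then $I_x(r)\vee W\preceq I_x(r+s)$ by the Markov property. Also, $\Pr(y\in I_A(r))=\Pr(I_y(r)\cap A\ne\emptyset)$ for each $A$, since $T$ is symmetric. Hence
\begin{equation}
\label{eq:link}
\Pr(T(x,y)\le2r+s)\ \ge\ \Pr(I_x(r)\text{ and }I_y(r)\text{ both meet }W).
\end{equation}

Next, we compare one execution with two independent ones. We say that $U\subseteq V$ \emph{certifies} an event $\cA$ in $\omega$ if there is a set $R$ of (edge, time) pairs such that:
\begin{itemize}
\item every edge occurring in $R$ has an end in $U$, and every ring of $\omega$ in $R$ has both ends in $U$; and
\item $\cA$ holds in every environment that has the same seeds on $U$ and the same rings in $R$ as $\omega$.
\end{itemize}
For example, $F(v)$ certifies the state and color of $v$. To see this, let $R$ consist of the pairs $(e,r)$ such that an end of $e$ reaches $v$ along an increasing path of first-layer rings later than $r$.

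We use the following theorem of Reimer \cite{Rei}, in the form given in \cite[Proposition 1.3]{BJ}. For $X,Y\subseteq\{0,1\}^d$, let $X\Box Y$ be the set of points $z$ that have two disjoint sets of coordinates such that agreeing with $z$ on the first forces membership in $X$, and agreeing with $z$ on the second forces membership in $Y$. Let $\bar Y$ be obtained by flipping all bits of all points of $Y$. Then
\begin{equation}
\label{eq:reimer}
|X\Box Y|\le|X\cap\bar Y|.
\end{equation}
Part (a) of the next lemma is a Poisson version of the dual inequality of \cite{KSS}.

\begin{lemma}
\label{lem:swap}
Let $\omega,\omega'$ be independent environments with equally many layers, and let $\cA,\cB$ be events.
\begin{enumerate}
\item[(a)] With probability at most $\Pr(\cA\cap\cB)$, there are disjoint sets $U,U'$ such that $U$ certifies $\cA$ in $\omega$ and $U'$ certifies $\cB$ in $\omega'$.
\item[(b)] With probability at most $\Pr(\cA)\Pr(\cB)$, there are disjoint sets $U,U'$ that certify $\cA$ and $\cB$ in $\omega$ and are not joined by a ring of $\omega'$.
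\end{enumerate}
\end{lemma}
\begin{proof}
Condition on the union of the rings of $\omega$ and $\omega'$, layer by layer, and on the unordered pair of seeds of each agent. It remains to decide which environment receives each ring and each seed. This is a uniform point $z$ of a cube with one coordinate per ring and one per agent. Flipping all bits exchanges $\omega$ and $\omega'$. Let $X=\{z:\omega\in\cA\}$ and $Y=\{z:\omega\in\cB\}$. A certificate $(U,R)$ fixes the coordinates of the agents in $U$ and of all rings in $R$.

In both cases, the two certificates $(U,R)$ and $(U',R')$ fix disjoint coordinates. Indeed, a ring in $R\cap R'$ has one end in $U$ and the other in $U'$. It is not a ring of $\omega$, because then both ends would be in $U$. It is not a ring of $\omega'$ either: in (a) both ends would be in $U'$, and in (b) this is excluded by assumption.

Thus the event in (a) lies in $X\Box\bar Y$, which has at most $|X\cap Y|$ points by \eqref{eq:reimer}. The event in (b) lies in $X\Box Y$, which has at most $|X\cap\bar Y|$ points. Averaging gives the bounds $\Pr(\omega\in\cA\cap\cB)$ and $\Pr(\omega\in\cA,\ \omega'\in\cB)$.
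\end{proof}

The next lemma says that doubling the running time of an epidemic makes up for its fluctuations. Call $\phi:2^V\to[0,\infty)$ a \emph{score} if it is nondecreasing and $\phi(A\cup A')\le\phi(A)+\phi(A')$ for all $A,A'$. Part (a) adapts \cite[Theorem 2]{Van} from the size of a percolation cluster to an arbitrary score of an epidemic. Parts (b) and (c) are used in Section \ref{sec:transitive}.

\begin{lemma}
\label{lem:double}
Let $\phi$ be a score, $S\ne\emptyset$, and $s,h>0$.
\begin{enumerate}
\item[(a)] If $\ex[e^{-h\phi(I_z(2s))}]\ge1/2$ for every $z\in V$, then
\[
\ex[e^{h\phi(I_S(s))}]\cdot\ex[e^{-h\phi(I_S(2s))}]\le1.
\]
\item[(b)] If $G$ is vertex-transitive, and $\phi$ is invariant under automorphisms and positive on nonempty sets, then $\ex[1/\phi(I_S(2s))]\le1/\ex[\phi(I_S(s))]$.
\item[(c)] If $G$ is vertex-transitive, then $\ex[e^{-|I_S(2s)|/M(s)}]\le e^{-\ex|I_S(s)|/M(s)}$.
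\end{enumerate}
\end{lemma}
\begin{proof}
For a function $f$ on sets, put $f_r(A)=\ex[f(I_A(r))]$. The backward equation of the epidemic is
\[
\frac{d}{dr}f_r(A)=\sum_{z\notin A}w(A,z)\bigl(f_r(A\cup\{z\})-f_r(A)\bigr).
\]
Let $\Psi$ be smooth and $\alpha,\rho>0$. Suppose that
\begin{equation}
\label{eq:jump}
\alpha(\Psi(b)-\Psi(a))\le\Psi'(a)(b-a)
\end{equation}
whenever $a=f_r(A)$ and $b=f_r(A\cup\{z\})$ with $A\neq\emptyset$ and $r\le\rho$. The derivative of $\ex[\Psi(f_{\rho-r}(I_S(\alpha r)))]$ in $r$ is
\[
\ex\Bigl[\sum_{z\notin A}w(A,z)\bigl(\alpha(\Psi(b)-\Psi(a))-\Psi'(a)(b-a)\bigr)\Bigr]\le0,
\]
where $A=I_S(\alpha r)$ and $a,b$ are taken at time $\rho-r$. Comparing $r=\rho$ with $r=0$ gives
\[
\ex[\Psi(f(I_S(\alpha\rho)))]\le\Psi(f_\rho(S)).
\]
Each part is an instance of this inequality, so it remains to check \eqref{eq:jump}.

(a) Take $f=e^{-h\phi}$, $\Psi(y)=1/y$, $\alpha=1/2$, and $\rho=2s$. With common edge lengths, $f(I_{A\cup\{z\}}(r))\ge f(I_A(r))f(I_z(r))$. Both factors are nondecreasing functions of the independent lengths, so they are nonnegatively correlated by Harris's inequality \cite{Har}. Hence $a\ge b\ge af_r(\{z\})\ge a/2$, which gives \eqref{eq:jump}.

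(b) Take $f=\phi$, $\Psi(y)=1/y$, $\alpha=2$, and $\rho=s$. By transitivity, $f_r(\{z\})\le f_r(A)$. Hence $a\le b\le2a$, which gives \eqref{eq:jump}.

(c) Take $f(A)=|A|$, $\Psi(y)=e^{-y/M(s)}$, $\alpha=2$, and $\rho=s$. Then $u=(b-a)/M(s)$ lies in $[0,1]$, and \eqref{eq:jump} is the inequality $2(1-e^{-u})\ge u$.
\end{proof}

We can now remove the luck. The set $W$ below may arise from very rare events, whereas $I_x$ is an ordinary epidemic.

\begin{lemma}
\label{lem:hub}
For every $\epsilon>0$ there is a constant $C$, independent of $G$, with the following property. If $W$ is $s$-local and $W'$ is an independent copy of $W$, then some agent $x$ satisfies
\[
\Pr(I_x(Cs)\cap W\ne\emptyset)\ \ge\ \Pr(W'\cap W\ne\emptyset)-2\epsilon.
\]
\end{lemma}
\begin{proof}
Let $\beta=\Pr(W'\cap W\ne\emptyset)$. We may assume $\beta\ge2\epsilon$. Call a set $A$ \emph{heavy} if $\Pr(A\cap W\ne\emptyset)\ge\beta-\epsilon$. This is an increasing property. It suffices to find $x$ such that $I_x(Cs)$ is heavy with probability at least $1-\epsilon$.

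We first construct a score. Call two sets \emph{adjacent} if they intersect and at least one is heavy. Since $\beta\le\Pr(W'\text{ is heavy})+\beta-\epsilon$, the set $W'$ is heavy with probability at least $\epsilon$. So $W$ and $W'$ are adjacent with probability at least $\epsilon^2$. Put $\theta=\epsilon^2/3$. Starting from $\cW=2^V$, repeatedly delete a member $A$ that violates
\begin{equation}
\label{eq:core}
\Pr(W\in\cW\text{ and }W\text{ is adjacent to }A)\ge\theta.
\end{equation}
Deleting $A$ lowers the probability that $W,W'$ are adjacent members of $\cW$ by at most $2\theta\Pr(W=A)$. The total loss is at most $2\theta<\epsilon^2$. So we end with a nonempty family $\cW$ whose members all satisfy \eqref{eq:core}. Define
\[
\phi(S)=\Pr(W\in\cW\text{ and }W\cap S\ne\emptyset).
\]
This is a score, and $\phi\ge\theta$ on $\cW$. Since $W$ is $s$-local,
\begin{equation}
\label{eq:absorb}
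\Pr(I_S(s)\text{ contains a member of }\cW)\ge\phi(S)\quad\text{for every }S.
\end{equation}

We next choose $x$. The quantity $\min_z\ex[e^{-h\phi(I_z(2s))}]$ is continuous in $h$ and equals $1$ at $h=0$. It tends to $0$ as $h\to\infty$, because some singleton has a positive score. Fix $h$ at which it equals $1/2$, and let $x$ attain the minimum. Then
\[
\tfrac12=\ex[1-e^{-h\phi(I_x(2s))}]\le\tfrac14+\Pr\bigl(\phi(I_x(2s))\ge\tfrac1{4h}\bigr).
\]
So $I_x(2s)$ has score at least $1/(4h)$ with probability at least $1/4$.

This score may be tiny, but it can be amplified. Let $S$ be any set with $\phi(S)\ge1/(4h)$. By \eqref{eq:absorb}, $\ex[e^{h\phi(I_S(s))}]\ge e^{h\theta}/(4h)$. Lemma \ref{lem:double}(a) then gives $\ex[e^{-h\phi(I_S(2s))}]\le4he^{-h\theta}$. By monotonicity of $\phi$ and Jensen's inequality,
\[
\ex[\phi(I_S(2s))]\ge\max\Bigl\{\frac1{4h},\ \theta-\frac{\ln(4h)}h\Bigr\}\ge\kappa.
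\]
Here $\kappa>0$ depends only on $\theta$, because the second term tends to $\theta$ as $h\to\infty$.

By the Markov property, $\ex[\phi(I_x(4s))]\ge\kappa/4$. By \eqref{eq:absorb}, $I_x(5s)$ contains some $A\in\cW$ with probability at least $\kappa/4$. Either $A$ is heavy, or, by \eqref{eq:core}, $A\vee W$ is heavy with probability at least $\theta$. So locality shows that $I_x(6s)$ is heavy with probability at least $\kappa\theta/4$. Observation \ref{obs:restart} raises this probability to $1-\epsilon$, at the cost of a factor in time that depends only on $\epsilon$.
\end{proof}

\begin{theorem}
\label{thm:general}
Proposition \ref{prop:general} holds. Consequently, on every connected labeled graph, every protocol has expected convergence time $\Omega(\dtwin)$, with an absolute constant.
\end{theorem}
\begin{proof}
Use one layer. Let $p\ge0.99$ be the probability of exactly one leader. Let $W=F(u)$ if $u$ is the only leader, and $W=\emptyset$ if the number of leaders is not one. By Lemma \ref{lem:local}, $W$ is $4t$-local. Put $\beta=\Pr(W\cap W'\ne\emptyset)$ for an independent copy $W'$.

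Use two colors. Let $\cA$ be the event that some leader has the first color, and $\cB$ the event that some leader has the second. With probability $(p^2-\beta)/4$, the sets $W,W'$ are nonempty and disjoint, and their leaders have the first and second color respectively. Lemma \ref{lem:swap}(a) gives
\[
(p^2-\beta)/4\le\Pr(\cA\cap\cB)\le1-p,
\]
so $\beta\ge0.94$. By Lemma \ref{lem:hub}, there are an agent $x$ and a time $r=O(t)$ such that $I_x(r)$ meets $W$ with probability at least $0.93$.

Let $y$ be a twin of $x$ on $A$, and let $A'$ be the image of $A$. It suffices to show that $D(x,V\setminus A)>100(r+4t)$ implies $D(x,y)=O(t)$. Under this assumption, Lemma \ref{lem:local} and Observation \ref{obs:restart} give
\[
\Pr(N^2(I_x(r))\not\subseteq A)\le\Pr(I_x(r+4t)\not\subseteq A)\le0.01.
\]
Let $\cE$ be the event that $N^2(I_x(r))\subseteq A$ and some leader has an influencer in $I_x(r)$. Then $\Pr(\cE)\ge0.92$.

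Such a leader lies in $N(I_x(r))$, and all its influencers lie in $N^2(I_x(r))$. So $\cE$ is determined by the labels and seeds in $A$ and by the rings and lengths of the edges touching $A$. It does not matter where an edge leaving $A$ ends, since crossing it already violates the containment. The twin isomorphism preserves the law of these data. Hence the corresponding event for $y$ and $A'$ also has probability at least $0.92$, and $I_y(r)$ meets $W$ with probability at least $0.91$.

Both epidemics therefore meet $W$ with probability at least $0.84$. By \eqref{eq:link} and Observation \ref{obs:restart}, $D(x,y)\le2(2r+4t)=O(t)$. This proves the proposition. For the last claim, apply it with any $t$ greater than $100$ times the expected convergence time, using Markov's inequality.
\end{proof}

The theorem applies even to graphs with no nontrivial automorphism.

\begin{corollary}
On every connected unlabeled regular graph of finite girth $g$, every protocol has expected convergence time $\Omega(ng)$.
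\end{corollary}
\begin{proof}
Let $d$ be the degree and $k=\lfloor g/2\rfloor$. All balls of radius $k-1$ induce isomorphic rooted trees. Let $A$ be the ball around $x$. Some agent $y$ lies outside $A$, and it is a twin of $x$ on $A$. A union bound over paths with $k$ edges gives
\[
\Pr(T(x,V\setminus A)\le r)\le(dr/m)^k/k!\le(2er/(nk))^k.
\]
Thus $D(x,y)\ge D(x,V\setminus A)=\Omega(nk)$.
\end{proof}

\section{Lower Bound for Vertex-Transitive Graphs}
\label{sec:transitive}

Throughout this section, $G$ is unlabeled and vertex-transitive. We strengthen Proposition \ref{prop:general} in both the time and the probability.

\begin{proposition}
\label{prop:transitive}
For every $\epsilon>0$ there are $c>0$ and $n_0$ such that, if $n\ge n_0$ and there is exactly one leader with probability at least $1/e+\epsilon$, then $t\ge cB(G)$.
\end{proposition}

Markov's inequality gives $M(2\dorb)\ge n/2$. Each agent interacts at rate $2/n$, so $M(r)\le e^{2r/n}$. Therefore
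\begin{equation}
\label{eq:nlogn}
B(G)\ge\dorb\ge\tfrac n4\ln\tfrac n2.
\end{equation}
In the other direction, a union bound over the targets gives only $B(G)=O(\dorb\log n)$. We first remove this logarithm.

\begin{lemma}
\label{lem:flood}
$B(G)=O(\dorb)$, with an absolute constant.
\end{lemma}
\begin{proof}
The function $K(r)=n/M(r)$ decreases continuously from $n$ towards $1$. Set $r_0=0$, and let $r_{j+1}$ be the least $r\ge\frac54r_j$ with $K(r)\le K(r_j)^{1/4}$. Write $K_j=K(r_j)$, and let $J$ be the first index with $K_J<2^{16}$. We claim that for $j<J$ and every $x$,
\begin{equation}
\label{eq:tail}
\Pr\bigl(|I_x(4r_{j+1})|<n/(4K_{j+1}^2)\bigr)\le K_j^{-1/8}.
\end{equation}

Write $r=r_j$, $K=K_j$, and $K'=K_{j+1}$. First run the epidemic for time $2r_{j+1}$, obtaining a set $S$. By Lemma \ref{lem:double}(b) for the score $|\cdot|$ and Markov's inequality, $|S|\ge n/\sqrt K$ except with probability $K'/\sqrt K\le K^{-1/4}$. If $K'=K^{1/4}$, this proves \eqref{eq:tail}. Otherwise $r_{j+1}=\frac54r$. We then fix such an $S$ and run two more stages.

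The second stage lasts $r/2$. Consider the invariant score $\phi(A)=\ex|I_A(r)|$. Using one fresh set of edge lengths for all $y$, call $y$ \emph{good} if $\phi(I_y(r/2))\ge n/(2K')$. Since $\ex[\phi(I_y(r/4))]=M(\frac54r)=n/K'$, Lemma \ref{lem:double}(b) shows that each $y$ is good with probability at least $1/2$. Moreover,
\[
\Pr(y\text{ and }y'\text{ are good})\le\Pr(y\text{ is good})\Pr(y'\text{ is good})+\Pr(T(y,y')\le r).
\]
To see this, condition on $I_y(r/2)=A$, which says nothing about the lengths in $G-A$. If $T(y,y')>r$, then $I_{y'}(r/2)$ avoids $A$ and equals the corresponding ball in $G-A$. The latter is dominated by an independent copy of $I_{y'}(r/2)$.

Thus the number of good agents in $S$ has mean at least $|S|/2$ and variance at most $|S|M(r)$. By Chebyshev's inequality, it is zero with probability at most $4M(r)/|S|\le4K^{-1/2}$. Otherwise $S'=I_S(r/2)$ has $\phi(S')\ge n/(2K')$.

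The third stage lasts $2r$. For such an $S'$, Lemma \ref{lem:double}(c) and Markov's inequality give
\[
\Pr\bigl(|I_{S'}(2r)|<n/(4K')\bigr)\le e^{-K/(4K')}\le e^{-K^{3/4}/4}.
\]
The three stages last $4r_{j+1}$ in total. Their failure probabilities sum to at most $K^{-1/8}$, since $K\ge2^{16}$. This proves \eqref{eq:tail}. By Observation \ref{obs:restart}, the bound in \eqref{eq:tail} becomes $K_j^{-3}$ at time $96r_{j+1}$.

Now use one set of edge lengths for all sources. Put $R_j=96(r_1+\dots+r_j)$. Let $\cE_j$ be the event that $|I_y(R_j)|\ge n/(4K_j^2)$ for \emph{every} $y$. The event $\cE_0$ always holds. Suppose that $\cE_j$ holds and $\cE_{j+1}$ fails at $y$. Then every $z\in I_y(R_j)$ has $|I_z(96r_{j+1})|<n/(4K_{j+1}^2)$. So at least $n/(4K_j^2)$ agents have this property, while their expected number is at most $nK_j^{-3}$. Hence
\[
\Pr(\cE_J\text{ fails})\le\sum_{j<J}4/K_j\le1/4.
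\]
If $J>0$, then $K(2\dorb)\le2$ implies $r_{J-1}\le2\dorb$ and $r_J\le\frac52\dorb$. The $r_j$ grow at least geometrically, so $R_J=O(\dorb)$.

Finally, fix $x$ and put $u=2^{36}\dorb$. The expected number of agents outside $I_x(u)$ is at most $2^{-36}n$, so with probability at least $3/4$ there are fewer than $2^{-34}n$. On $\cE_J$, every ball $I_y(R_J)$ has more than $2^{-34}n$ agents. Hence $I_x(u+R_J)=V$ with probability at least $1/2$, and Observation \ref{obs:restart} gives $B(G)\le2(u+R_J)$.
\end{proof}

When the success probability is close to $1/e$, our argument will show only that an epidemic quickly reaches a constant fraction of the agents. The next lemma says that this is enough.

\begin{lemma}
\label{lem:blocks}
If $M(r)\ge\gamma n$ with $\gamma>0$, then $\dorb=O(r+n)$, with a constant depending only on $\gamma$.
\end{lemma}
\begin{proof}
For each $x$, at least $\gamma n/2$ agents $y$ have $\Pr(T(x,y)\le r)\ge\gamma/2$, and hence $D(x,y)\le2r/\gamma$. Form an auxiliary graph by joining agents at $D$-distance at most $2r/\gamma$, and call its components \emph{blocks}. There are at most $2/\gamma$ blocks. Each has auxiliary diameter at most $6/\gamma$, because the closed neighborhoods of every third vertex on a shortest path are disjoint. So each block has $D$-diameter at most $\rho=12r/\gamma^2$.

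Suppose that an edge of $G$ joins distinct blocks $P$ and $Q$. Its orbit covers $V$, so the orbit has at least $n/2$ edges. Automorphisms permute the blocks, so these edges are divided evenly among at most $4/\gamma^2$ pairs of blocks. Thus at least $\gamma^2n/8$ edges join $P$ and $Q$. Together they ring at rate at least $\gamma^2/(4n)$.

Take $x\in P$ and $y\in Q$, and run the epidemic from $x$ for time $2\rho$. The next ring between $P$ and $Q$ is independent of this period. With probability at least $1/4$, it comes within time $8n/\gamma^2$ and its end in $P$ is already infected. After that, $y$ is reached within time $2\rho$ with probability at least $1/2$. Hence $D(x,y)\le8(4\rho+8n/\gamma^2)$. The lemma follows because $G$ is connected and there are at most $2/\gamma$ blocks.
\end{proof}

It remains to replace the two-color argument. Leaders may appear in clusters, so we count only those that are far from all other leaders. We show that these behave like a Poisson process unless some local set is likely to meet its independent copy.

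\begin{lemma}
\label{lem:poisson}
For every $\epsilon>0$ there are $\eta,C>0$ with the following property. If there is exactly one leader with probability $p\ge1/e+\epsilon$, then there is a $Ct$-local set $W$, with an automorphism-invariant law, that meets an independent copy with probability at least $\eta$.
\end{lemma}
\begin{proof}
Choose $q\ge2$ with $(1-1/q)^{q-1}<1/e+\epsilon/2$, and put $\eta=\epsilon/(8q^2)$. Use $q$ colors. Let $N_j$ be the operator $N$ for the first $2^j$ layers. A leader $u$ is \emph{$j$-isolated} if $N_j^{7^j}(u)$ contains no other leader. For a set $X$ of colors, let $\cA_j(X)$ be the event that some $j$-isolated leader has its color in $X$. Its probability $a_j(|X|)$ depends only on $j$ and $|X|$.

If $u$ is such a leader, then $U_j(u)=N_j^{7^j+2}(u)$ certifies $\cA_j(X)$ in the environment with $2^j$ layers. Indeed, let $R$ contain all times on all edges touching $N_j^{7^j+1}(u)$. These rings and the seeds on $U_j(u)$ determine $N_j^{7^j}(u)$, together with the influencers and outputs of all its members.

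The events $\cA_j(X)$ shrink as $j$ grows, and $\sum_{i=1}^qa_j(i)\in[0,q]$. So we can fix $j\le q/\eta$ such that $a_j(i)-a_{j+1}(i)\le\eta$ for all $i$. For disjoint sets $X,Y$ of colors, define
\[
\Gamma(X,Y)=\Pr(\cA_j(X)\cap\cA_j(Y))-\Pr(\cA_j(X))\Pr(\cA_j(Y)).
\]

We first show $\Gamma(X,Y)\le2\eta$. On $\cA_{j+1}(X)\cap\cA_{j+1}(Y)$, there are distinct $(j+1)$-isolated leaders $u,v$ with colors in $X,Y$. Since $7^{j+1}\ge2\cdot7^j+5$, the sets $U_j(u)$ and $U_j(v)$ are disjoint, and no ring of the next $2^j$ layers joins them. Apply Lemma \ref{lem:swap}(b) with these layers as the rings of $\omega'$. It gives
\[
\Pr(\cA_{j+1}(X)\cap\cA_{j+1}(Y))\le\Pr(\cA_j(X))\Pr(\cA_j(Y)).
\]
Replacing $j+1$ by $j$ raises the left side by at most $2\eta$, as required.

Suppose that also $\Gamma(X,Y)\ge-2\eta$ for all disjoint $X,Y$. Put $b_i=1-a_j(i)$. Complementing both events preserves their covariance, so $|b_{i+1}-b_ib_1|\le2\eta$ for $1\le i<q$. By induction, $|b_i-b_1^i|\le2i\eta$. A unique leader is $j$-isolated and has the last color with probability $1/q$. Hence
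\[
p\le q(b_{q-1}-b_q)\le qb_1^{q-1}(1-b_1)+4q^2\eta\le(1-1/q)^{q-1}+\epsilon/2<1/e+\epsilon,
\]
a contradiction.

So $\Gamma(X,Y)<-2\eta$ for some disjoint $X,Y$. Let $W_X=U_j(u)$, where $u$ is chosen uniformly among the $j$-isolated leaders with color in $X$, and let $W_X=\emptyset$ if there is none. Define $W_Y$ likewise, and let $W_Y'$ be an independent copy. Lemma \ref{lem:swap}(a) gives
\[
\Pr(W_X\cap W_Y'\ne\emptyset)\ge-\Gamma(X,Y)>2\eta.
\]
Let $W$ be $W_X$ or $W_Y$ according to a fair coin. Then $W$ meets an independent copy with probability at least $\eta$, and its law is invariant. By Lemma \ref{lem:local}, it is $4(7^j+2)2^jt$-local.
\end{proof}

\begin{theorem}
\label{thm:transitive}
On every connected unlabeled vertex-transitive graph $G$, the optimal expected convergence time and the optimal expected stabilization time of leader election are both $\Theta(B(G))$, with absolute constants.
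\end{theorem}
\begin{proof}
The lower bound follows from Theorem \ref{thm:general}, the inequality $\dtwin\ge\dorb$, and Lemma \ref{lem:flood}. By \cite[Theorem 21]{ARV}, a protocol with $O(n^4)$ states stabilizes in $O(B(G)+n\log n)$ expected steps. This is $O(B(G))$ by \eqref{eq:nlogn}.
\end{proof}

\begin{theorem}
\label{thm:threshold}
Proposition \ref{prop:transitive} holds. Consequently, for every $\epsilon>0$ there are $c>0$ and $n_0$ such that, on every connected unlabeled vertex-transitive graph with $n\ge n_0$, every protocol converges within $cB(G)$ steps with probability at most $1/e+\epsilon$.
\end{theorem}
\begin{proof}
Constants in this proof may depend on $\epsilon$. Take $W$ and $\eta$ from Lemma \ref{lem:poisson}, so that $W$ is $s$-local with $s=O(t)$. By Lemma \ref{lem:hub}, there is $r=O(t)$ such that $\Pr(I_x(r)\cap W\ne\emptyset)\ge\eta/2$ for some $x$. By invariance, this holds for every $x$. Put $f(A)=\frac1n\sum_x\Pr(I_x(r)\cap A\ne\emptyset)$. Averaging \eqref{eq:link} over $x$ and $y$ gives
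\[
M(2r+s)/n\ge\ex[f(W)^2]\ge\eta^2/4.
\]
Lemma \ref{lem:blocks} yields $\dorb=O(t+n)$. For large $n$, \eqref{eq:nlogn} lets us drop the term $n$. Lemma \ref{lem:flood} now proves the proposition.

Suppose that a protocol converges within $k>0$ steps with probability more than $1/e+\epsilon$. By Markov's inequality, at least $\lfloor k\rfloor$ rings occur by time $t=2k/\epsilon$, except with probability $\epsilon/2$. The proposition for $\epsilon/2$ then gives $k=\Omega(B(G))$.
\end{proof}

The constant $1/e$ cannot be lowered, by a standard example (see \cite{KPP}). Let each agent use its seed to become a permanent leader with probability $1/n$. This protocol converges at step $0$ with probability $(1-1/n)^{n-1}>1/e$.

\section{Upper Bound with Orbit Labels}

We finally show that $\dorb$ is the whole cost of symmetry. The protocol cannot wait for all members of an orbit, because the slowest member might take much longer than $\dorb$. It waits for a quorum instead. Its rounds follow Ben-Or's consensus algorithm \cite{Ben}, with random priorities as in \cite{Asp}.

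\begin{theorem}
\label{thm:orbit}
Let $G$ be any connected graph, and label each agent with its orbit. For protocols with private seeds and infinitely many states, the optimal expected convergence time and the optimal expected stabilization time are both $\Theta(\dorb)$, with absolute constants.
\end{theorem}
\begin{proof}
The lower bound follows from Theorem \ref{thm:general}. For the upper bound, let $O$ be an orbit attaining $\dorb$, and let $k=|O|$. If $k=1$, its member is the leader from the start. Assume $k\ge2$.

Each member of $O$ extracts an identifier and an infinite sequence of priorities from its seed. These are independent and uniform in $[0,1]$, so they are almost surely all distinct. Every agent stores all messages it has seen, and interacting agents merge their stores.

The members of $O$ proceed in phases. On entering a phase, a member creates a message tagged with its identifier and the phase number. It leaves the phase as soon as it holds at least $0.9k$ messages of that phase; these form its \emph{quorum}. Each member keeps a \emph{preference}, initially its own identifier. A \emph{round} consists of three phases.
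\begin{enumerate}
\item Send the preference. If more than $k/2$ messages of the quorum carry the same value, propose that value. Otherwise propose $\bot$.
\item Send the proposal. If the quorum contains a value $b\ne\bot$, prefer $b$. If it contains $b$ more than $k/2$ times, also create the message ``$b$ is decided''.
\item Send the preference with a fresh priority. Adopt the preference of highest priority in the quorum.
\end{enumerate}
An agent is a leader exactly when it holds a message saying that its own identifier is decided.

At most one value other than $\bot$ is proposed in a round, since any two majorities intersect. If $b$ is decided in a round, then every second-phase quorum of that round contains $b$, and no other preference survives. So at most one identifier is ever decided, under any schedule. The configuration is therefore safe as soon as it has a leader.

We next bound the number of rounds. The timing of the phases and the senders in each quorum depend only on the rings. Condition on the rings, and on the identifiers and the priorities of earlier rounds. The highest priority of the current round belongs to a uniformly random member, so each third-phase quorum misses it with probability at most $0.1$. With probability at least $1/2$, at most $0.2k$ members miss it. In that case, every quorum of the next phase has at least $0.7k$ equal values, and all members decide in the next round. So the first round $R$ in which all members decide satisfies $\Pr(R\ge i\mid\text{rings})\le2^{2-i}$.

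Let $\tau_i$ be the first time at which at least $0.95k$ members have entered phase $i$. Consider an interval of length $800\dorb$ after $\tau_i$. For $x,y\in O$, the store of $x$ fails to reach $y$ during the interval with probability at most $1/800$. So with probability at least $1/2$, at most $k^2/400$ ordered pairs fail. Then at least $0.95k$ members each hear from at least $0.95k$ members. Each of them receives at least $0.9k$ messages of phase $i$, as well as quorums for all earlier phases, and enters phase $i+1$. Hence $\ex[\tau_{i+1}-\tau_i]\le1600\dorb$, and
\[
\ex[\tau_{3R+1}]\le\sum_{i\ge1}2^{2-i}\cdot4800\dorb=O(\dorb).
\]
The first decision occurs by time $\tau_{3R+1}$. It reaches the chosen member within a further expected time of at most $\dorb$.
\end{proof}

\section{Conclusion}

On every connected vertex-transitive graph, leader election and broadcast take the same expected time up to an absolute constant factor. The $\Omega(n\log n)$ expected-time bound for the complete graph is one instance of this fact. On an arbitrary graph, the optimal expected time is $\Theta(\dorb)$ when agents know their orbits and have private coins and infinitely many states. For unlabeled graphs that are not vertex-transitive, we have proved the lower bound $\Omega(\dtwin)$ but do not claim that it is tight. The remaining question there is how long the agents need to learn enough about their positions.

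\end{document}
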